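\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\GOP}{\mathrm{GOP}}
\newcommand{\Rp}{\mathbb{R}^{+}}
\newcommand{\ol}{\overline}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\begin{center}
{\large\bf A short proof of coherence for longitudinal causal models\\
with binary outcomes}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multiplicative structural nested mean models (SNMMs) describe the effects of a
time-varying treatment through ratios of risks. With a binary outcome, their
nuisance parameters must be chosen so that no implied risk exceeds one. Wang,
Meng, Richardson and Robins showed that a generalized odds product achieves
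this: the resulting parameterization is bijective and variation independent.
Their proof rests on two telescoping product identities and two changes of
coordinates. We give a self-contained proof of the full theorem that needs none
of these. Each ratio parameter compares two disjoint blocks of risks, and so
does nothing more than fix their relative scale. A one-paragraph induction
leaves a single free scale, which the generalized odds product determines. The
same argument covers categorical variables, as well as effects defined relative
to a dynamic or an optimal treatment regime.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many biomedical studies follow subjects whose treatment changes over time in
response to covariates that earlier treatment has affected. For example, a first
dose $A_0$ may influence a symptom $L_1$, which informs a second dose $A_1$ and
also predicts the outcome $Y$. The g-formula of \citet{robins1986} identifies
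causal effects in such studies, and the structural nested mean models (SNMMs) of
\citet{robins1994} describe these effects one time point at a time, through
contrasts known as blips.

A likelihood requires nuisance parameters in addition to the blips. When $Y$ is
binary and the blips are ratios, a baseline risk is an awkward choice, because
its range depends on the blips. For a single binary treatment,
\citet{richardson2017} removed this dependence by using the odds product in its
place. \citet{wang2023} introduced a generalized odds product for longitudinal
studies. Their main result, Theorem~2 of that paper, states that it completes a
bijective and variation independent parameterization for any number of time
points.

The same nuisance parameter was used by \citet{yin2022} for a categorical
treatment, and by \citet{zhao2026} for a combination of risk ratios and an odds
ratio. In those settings each effect measure compares two individual risks. A
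longitudinal blip instead compares two \emph{averages} of risks over future
covariates, and most of the proof of \citet{wang2023} is spent undoing these
averages. We know of no other proof of their theorem in the literature.

In this paper we show that the averages need not be undone. It is enough to know
that an average of positive numbers is positive, and that it is multiplied by
$s$ when the numbers are. These two facts imply that the blips can be chosen
freely and determine the risks up to a common factor.

Section~\ref{sec:framework} sets up the problem and reviews the existing
arguments. Section~\ref{sec:param} explains the idea for two time points and
then states the theorem, and Section~\ref{sec:discussion} discusses what has
been simplified. The complete proof, which uses no result from the papers above,
is in Section~\ref{sec:proof} of the Supplementary Material.

\section{Framework and problem description}
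\label{sec:framework}

\subsection{Structural nested mean models}

We observe $L_0,A_0,L_1,A_1,\ldots,L_K,A_K,Y$ in this order. The baseline
covariates $L_0$ are arbitrary, and all other variables are binary. Throughout,
we fix a value $l_0$ and condition on $L_0=l_0$. Overbars denote histories, as
in $\ol a_k=(a_0,\ldots,a_k)$, with $\ol a_{-1}$ empty. We write $Y(\ol a_K)$
for a potential outcome, $Y(\ol a_k,\bs 0)$ for the one in which all treatments
after time $k$ are zero, and $\Rp=(0,\infty)$. As in \citet{wang2023}, we assume
that for all $k$ and $\ol a_K$,
\begin{align}
\text{(consistency)}\quad & Y=Y(\ol A_K); \label{eqn:cons}\\
\text{(sequential ignorability)}\quad &
  A_k\ind Y(\ol a_K)\mid \ol L_k,\ \ol A_{k-1}=\ol a_{k-1}; \label{eqn:ign}\\
\text{(positivity)}\quad &
  0<P(A_k=1\mid \ol L_k,\ol A_{k-1})<1. \label{eqn:pos}
\end{align}
The g-formula involves the risks and the covariate probabilities
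\[
p(\ol a_K,\ol l_K)=E[Y\mid \ol a_K,\ol l_K],\qquad
\eta(\ol a_k,\ol l_k)=E[L_{k+1}\mid \ol a_k,\ol l_k],\quad k=0,\ldots,K-1,
\]
where a value in a conditioning event stands for the event that it is observed.
We collect these in vectors $\bs p\in(0,1)^{d_1}$ and $\bs\eta\in(0,1)^{d_2}$,
with $d_1=2^{2K+1}$ and $d_2=\sum_{k=0}^{K-1}2^{2k+1}$. The parameterization of
\citet{wang2023} keeps $\bs\eta$ and replaces $\bs p$ by
\begin{align*}
\text{(causal blips)}\quad \theta_k(\ol a_{k-1},\ol l_k)
 &=\frac{E[Y(\ol a_{k-1},1,\bs 0)\mid \ol a_{k-1},\ol l_k]}
        {E[Y(\ol a_{k-1},0,\bs 0)\mid \ol a_{k-1},\ol l_k]},
 && 0\le k\le K;\\
\text{(covariate blips)}\quad \phi(\ol a_k,\ol l_k)
 &=\frac{E[Y(\ol a_k,\bs 0)\mid \ol a_k,\ol l_k,L_{k+1}=1]}
        {E[Y(\ol a_k,\bs 0)\mid \ol a_k,\ol l_k,L_{k+1}=0]},
 && 0\le k<K;
\end{align*}
together with the generalized odds product
\[
\GOP=\prod_{\ol a_K,\,l_1,\ldots,l_K}
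     \frac{p(\ol a_K,\ol l_K)}{1-p(\ol a_K,\ol l_K)}.
\]
The vectors of causal and covariate blips are denoted by $\bs\theta$ and
$\bs\phi$. A multiplicative SNMM is a model for $\bs\theta$. Parameters, and the
models placed on them, are called \emph{variation independent} if their joint
range is the Cartesian product of their separate ranges.

\subsection{Review of existing arguments}
\label{sec:review}

The proof of \citet{wang2023} has four parts. (I) Two telescoping calculations,
one for $\bs\theta$ and one for $\bs\phi$, express each blip as a ratio of two
risks at histories padded with zeros, multiplied by a product of up to $K$
ratios of factors $1-\eta+\eta\phi$. (II) A recursion shows that replacing the
blips by these risk ratios is an invertible change of coordinates. (III) A
second change of coordinates refers every risk to the all-zero history. (IV) The
one remaining unknown is shown to be the unique root of a monotone equation
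involving $\GOP$. The results of \citet[Theorem~2]{yin2022} and
\citet[Proposition~1]{zhao2026} are versions of (IV).

Parts (I)--(III) do not involve the upper bound on a risk. Their conclusion is
in substance the variation independence known for unbounded positive outcomes,
for which \citet{wang2023} refer to \citet[Appendix~2]{robins1997}; see also the
time-ordered construction of \citet[Section~7.2]{evans2024}. That theory
suggests a second route. Moving forward in time, one solves for the two means at
each branch from their average and their ratio, multiplies the solutions along
each history, confirms that the product has the intended blips, and then applies
(IV). This improves on (I)--(III), but it still constructs an explicit inverse
out of the factors $1-\eta+\eta\phi$.

\section{Parameterization of binary multiplicative SNMMs}
\label{sec:param}

\subsection{The two time points case}

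We first illustrate the idea with $K=1$, writing the risks as $p_{a_0l_1a_1}$.
Regard them for the moment as eight arbitrary positive numbers, that is, as
eight free scales. The four blips
$\theta_1(a_0,l_1)=p_{a_0l_11}/p_{a_0l_10}$ tie them into four pairs, each known
up to scale. The two blips $\phi(a_0)=p_{a_010}/p_{a_000}$ tie these pairs into
two blocks of four, one for each value of $a_0$. Thus
$\bs p=(s\bs u,t\bs v)$, with $\bs u,\bs v$ known and $s,t>0$ free. By the
g-formula, the last blip is
\[
\theta_0=\frac{t\times(\text{a weighted average of the entries of }\bs v)}
              {s\times(\text{a weighted average of the entries of }\bs u)}.
\]
Whatever the two averages are, prescribing $\theta_0$ amounts to prescribing
$t/s$. The number of free scales has gone from eight to four, to two, to one. As
the last scale grows from zero until the largest risk reaches one, $\GOP$ passes
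once through every positive value.

\subsection{The general case}

Since the averages were never evaluated, further time points bring no further
algebra.

\begin{theorem}[{\citealp[Theorem~2]{wang2023}}]
\label{thm:main}
Let $K\ge0$ and assume \eqref{eqn:cons}--\eqref{eqn:pos}. At every $l_0$, the
correspondence
\begin{equation}
\label{eqn:map}
(\bs\theta,\bs\phi,\GOP,\bs\eta)\longmapsto(\bs p,\bs\eta)
\end{equation}
is a well-defined bijection of $(\Rp)^{d_1}\times(0,1)^{d_2}$ onto
$(0,1)^{d_1+d_2}$. Moreover, $\GOP$ and all the components of $\bs\theta$,
$\bs\phi$ and $\bs\eta$ are variation independent.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The case $K=1$ is Theorem~1 of
\citet{wang2023}, which needs no separate treatment.

\section{Discussion}
\label{sec:discussion}

Our proof has three steps. Step~1 records the standard one-step form of the
g-formula \citep{robins1986}, on which the original proof also relies. Step~3 is
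the monotonicity argument (IV) of \citet{wang2023}, without the logarithms and
the derivative. The simplification lies in Step~2, where one induction, with one
linear equation in its inductive step, takes the place of (I)--(III). It does
not distinguish treatments from covariates, it does not mention $\bs\eta$, and
it gives existence and uniqueness together. Unlike both routes in
Section~\ref{sec:review}, it has no product formula to derive or verify.

Describing a positive vector, up to scale, by comparisons of nested blocks is an
old device. With block sums it is the chain rule for a probability tree, and
with geometric means it gives the balances of compositional data analysis
\citep{egozcue2005}. Our observation is that the blips form such a system, and
that the particular summary used for a block is immaterial. The summary need not
even be linear. Section~\ref{sec:extension} uses this to cover the
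optimal-regime blips of \citet{robins2004} on the multiplicative scale.

\clearpage
\begin{center}
{\large\bf Supplementary Material}
\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

A \emph{history} $h$ is a binary string, possibly empty, that gives the values
of an initial segment of $(A_0,L_1,A_1,\ldots,L_K,A_K)$. It is \emph{complete}
if it has length $2K+1$, and otherwise it has two one-step extensions $h0$ and
$h1$. There are $d_1$ complete and $d_1-1$ incomplete histories. All have
positive probability, by \eqref{eqn:pos} and $\bs\eta\in(0,1)^{d_2}$. Let
$\bs p_h$ be the block of $\bs p$ indexed by the complete histories that begin
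with $h$, so that $\bs p_h=(\bs p_{h0},\bs p_{h1})$ for incomplete $h$. A
\emph{ray} is a set $\{s\bs r:s>0\}$, where $\bs r$ has positive entries.

\begin{proof}
\textbf{Step 1: each blip compares two blocks.}
Let $Y^h$ be the potential outcome under the treatments in $h$ followed by
zeros, and put $m_h=E[Y^h\mid h]$. For complete $h$, this is the risk at $h$, by
\eqref{eqn:cons}. For incomplete $h$ there are two cases.
\begin{itemize}
\item If the treatment $A_k$ comes next, then $Y^h=Y^{h0}$, and \eqref{eqn:ign}
gives $E[Y^{ha}\mid h]=m_{ha}$ for $a=0,1$. Hence $\theta_k(h)=m_{h1}/m_{h0}$
and $m_h=m_{h0}$.
\item If a covariate comes next, then $Y^h=Y^{h0}=Y^{h1}$. Hence
$\phi(h)=m_{h1}/m_{h0}$ and $m_h=\{1-\eta(h)\}m_{h0}+\eta(h)m_{h1}$.
\end{itemize}
It follows that $m_h=M_h(\bs p_h)$, where $M_h$ is a weighted average whose
nonnegative weights depend only on $\bs\eta$, and that $(\bs\theta,\bs\phi)$
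consists of the $d_1-1$ ratios
\begin{equation}
\label{eqn:rho}
\rho_h=\frac{M_{h1}(\bs p_{h1})}{M_{h0}(\bs p_{h0})},\qquad h\text{ incomplete}.
\end{equation}
Now fix $\bs\eta$, and prescribe arbitrary positive values for all the $\rho_h$
and for $\GOP$. We must show that exactly one $\bs p\in(0,1)^{d_1}$ yields them.

\medskip\noindent
\textbf{Step 2: the positive solutions of \eqref{eqn:rho} form a ray.}
Let $S_h$ be the set of positive blocks $\bs p_h$, with no upper bound imposed,
that satisfy \eqref{eqn:rho} at every incomplete history beginning with $h$. We
show by backward induction on the length of $h$ that $S_h$ is a ray. If $h$ is
complete, there is no equation and $S_h=\Rp$. Otherwise, let $S_{h0}$ and
$S_{h1}$ be the rays through $\bs u$ and $\bs v$. The equations at proper
extensions of $h$ say exactly that $\bs p_h=(s\bs u,t\bs v)$ for some $s,t>0$.
The equation at $h$ then says exactly that
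\[
t=\lambda s,\qquad\text{where }
\lambda=\rho_h\,M_{h0}(\bs u)/M_{h1}(\bs v)>0.
\]
So $S_h$ is the ray through $(\bs u,\lambda\bs v)$. Taking $h$ empty, the
positive solutions $\bs p$ of the whole system form a ray $\{s\bs r:s>0\}$.

\medskip\noindent
\textbf{Step 3: $\GOP$ selects one point of the ray.}
The point $s\bs r$ lies in $(0,1)^{d_1}$ if and only if $0<s<1/\max_i r_i$, and
its generalized odds product is then
\[
\prod_{i=1}^{d_1}\frac{sr_i}{1-sr_i}.
\]
Each factor is positive, continuous and strictly increasing on this interval.
All tend to $0$ at the left end, and at least one tends to $\infty$ at the right
end. The product therefore takes the prescribed value exactly once, and
\eqref{eqn:map} is a bijection. Its domain is a Cartesian product of intervals,
which is the asserted variation independence.
\end{proof}

The statement of the theorem takes for granted that
\eqref{eqn:cons}--\eqref{eqn:pos} place no restriction on
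$(\bs p,\bs\eta)\in(0,1)^{d_1+d_2}$. For completeness, here is the standard
verification. Take fair coins $A_0,\ldots,A_K$ and uniform variables
$U_1,\ldots,U_K,V$ on $(0,1)$, all independent. For each $\ol a_K$, set
successively $l_{k+1}=1\{U_{k+1}\le\eta(\ol a_k,\ol l_k)\}$ and then
$Y(\ol a_K)=1\{V\le p(\ol a_K,\ol l_K)\}$. Let the observed covariates and
outcome be those obtained at $\ol a_K=\ol A_K$. This law has the given
$(\bs p,\bs\eta)$ and satisfies \eqref{eqn:cons}. It satisfies \eqref{eqn:ign}
and \eqref{eqn:pos} because $A_k$ is a fair coin independent of
$(\ol A_{k-1},U_1,\ldots,U_K,V)$, which determines $\ol L_k$ and every potential
outcome.

\section{Extension to categorical variables and other reference regimes}
\label{sec:extension}

This section is not needed for Theorem~\ref{thm:main}. Let each treatment and
each time-varying covariate take values in a finite set $\{0,\ldots,J\}$, where
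$J$ may depend on the variable, and let $N$ be the number of complete histories.
Fix the conditional distributions $P(j\mid h)$ of the covariates. Let $m_h$ be
the risk at $h$ when $h$ is complete, and let $m_h=\sum_jP(j\mid h)m_{hj}$ when
a covariate comes next. When a treatment comes next, use one of the rules
\[
\text{(a) } m_h=m_{h\pi(h)}\text{ for a given regime }\pi;
\qquad\quad
\text{(b) } m_h=\min_j m_{hj}.
\]
Rule (a) is the g-formula for following $\pi$ after $h$. With $\pi\equiv0$ it
gives the categorical blips considered in the supplement of \citet{wang2023}.
Rule (b) is the g-formula for following the risk-minimizing regime after $h$, as
in \citet{robins2004}.

\begin{prop}
Under either rule, the map that sends $\bs p$ to $\GOP$ and the ratios
$\rho_{h,j}=m_{hj}/m_{h0}$, for $h$ incomplete and $j\ne0$, is a bijection of
$(0,1)^N$ onto $(\Rp)^N$.
\end{prop}

\begin{proof}
Splitting a history into $J+1$ extensions adds $J$ terminal histories and $J$
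ratios, so there are $N-1$ ratios in all. By backward induction,
$m_h=M_h(\bs p_h)$ for a function $M_h$ that is positive on positive vectors and
satisfies $M_h(s\bs u)=sM_h(\bs u)$ for $s>0$. Define $S_h$ as in Step~2, and
suppose that each $S_{hj}$ is the ray through $\bs u_j$. The equations at proper
extensions of $h$ say that $\bs p_h=(s_0\bs u_0,\ldots,s_J\bs u_J)$ with all
$s_j>0$. Those at $h$ say that
$s_j/s_0=\rho_{h,j}M_{h0}(\bs u_0)/M_{hj}(\bs u_j)$ for $j\neq0$. Hence $S_h$ is
a ray, and Step~3 applies with $N$ in place of $d_1$.
\end{proof}

\end{document}
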